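# Gradient Dominance Fails for PID Control Policies: A Short Disproof and a Corrected Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the global optimality guarantees that Sharma, Suttle, and Sivaranjani give for policy gradient methods with proportional-integral-derivative (PID) control policies. These guarantees rest on a gradient dominance theorem. That theorem is false, so it has no proof at full strength, and we give a short disproof instead. For an explicit controllable and observable plant of order three, the cost has both a global minimizer and a strictly worse local minimizer. A second example shows the same failure for PI policies on a convex stabilizing set, with or without exploration noise. We then prove a corrected inequality from a single algebraic identity. It holds against every stabilizing controller, with one quarter of the claimed constant, for observable plants of order at most two. On those plants the cost never attains its infimum. All calculations can be checked by hand.

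## 1 Introduction

Policy gradient (PG) methods solve the linear quadratic regulator (LQR) globally because its cost is *gradient dominated*: the optimality gap is at most a multiple of the squared gradient norm [2]. This property concerns unrestricted state feedback, and it need not survive when the controller has a prescribed structure.

Sharma, Suttle, and Sivaranjani [1] assert that it survives for PID controllers. Their Theorem 4.1 states gradient dominance in the three PID gains. It underlies their guarantee for a model-based algorithm (Theorem 4.2), their weak gradient dominance for noisy PI policies (Theorem 4.4), and the sample complexity bound they call their main result (Theorem 4.7).

In this paper, we show that these guarantees cannot be reproved as stated, and we identify what the underlying argument does establish. Our contributions are as follows:

- **Counterexamples.** We disprove gradient dominance for PID policies (Theorem 2) and weak gradient dominance for PI policies (Theorem 4). A global minimizer exists in both examples, and the initial covariance is positive definite. We also show that neither algorithm of [1] converges globally.
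- **A corrected inequality.** We determine exactly when the chain rule step in [1] is available, and prove the resulting inequality (Theorem 3). This result is weaker in scope than the original claim. It shows that order three is the smallest possible for an observable PID counterexample with a spurious stationary point.

Our proofs use only definitions from [1], and none of its results.

### 1.1 Related Work

**Policy gradient methods.** The cost difference identity and the completion of the square used below are those of Fazel et al. [2]. The version with the factor 1/4 appears in Duan et al. [4, Lemma 6]. For continuous-time static output feedback, Fatkhullin and Polyak [3, Examples 3.4 and 3.5] exhibit multiple local minima, on both disconnected and connected stabilizing sets. This is the closest earlier work, and we borrow its idea of trapping a minimizer between barriers of a coercive cost. Those examples do not settle the claim of [1], where the feedback has PID structure and the integrator starts at zero and carries no cost.

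**Optimization in PID control.** The formulation in [1] follows Polyak and Khlebnikov [5]. Gießler et al. [6] note that stabilizing PI gains can form a disconnected set, and they penalize the integrator to ensure detectability. Zhu et al. [7] observe numerically that a finite-horizon PID cost is nonconvex, and find a local minimum for a nonlinear plant. It is classical that an unobservable mode on the unit circle rules out a stabilizing Riccati solution [8]. Proposition 1(b) is a gradient form of this fact. We know of no earlier counterexample in the setting of [1].

## 2 Problem Formulation

Consider a plant with state $x_t\in\mathbb R^n$ and scalar input and output, together with a quadratic cost:

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad J=\mathbb E\sum_{t\ge0}\left(Yy_t^2+Ru_t^2\right).$$

Throughout, $Y,R>0$, $C\ne0$, and $X_0:=\mathbb E\,x_0x_0^T\succ0$. The PID policy with gains $\tilde K=(K_P,K_I,K_D)$ and sampling time $\tau>0$ is

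$$u_t=-K_Py_t-K_Iz_t-K_D\frac{y_{t+1}-y_t}{\tau},\qquad z_{t+1}=z_t+y_t,\qquad z_0=0 .$$

PI policies are those with $K_D=0$. Put $g_t=(x_t,z_t)$ and

$$\bar A=\begin{bmatrix}A&0\\C&1\end{bmatrix},\qquad \bar B=\begin{bmatrix}B\\0\end{bmatrix},\qquad Q=\begin{bmatrix}YC^TC&0\\0&0\end{bmatrix}.$$

Solving the policy equation for $u_t$ gives $u_t=-Kg_t$, where

$$K=\phi(\tilde K)=F_D\begin{bmatrix}K_PC+\frac{K_D}{\tau}C(A-I)&K_I\end{bmatrix},\qquad F_D=\Big(1+\frac{K_DCB}{\tau}\Big)^{-1}. \tag{1}$$

A row vector $K$ is *stabilizing* if $A_K=\bar A-\bar BK$ has spectral radius less than one. Let $\tilde{\mathcal K}$ be the open set of PID gains for which $\phi(\tilde K)$ is defined and stabilizing. We write $J(\tilde K)$ for $J(\phi(\tilde K))$.

For stabilizing $K$, let $P_K$ solve $P_K=Q+RK^TK+A_K^TP_KA_K$, so that $J(K)=\mathbb E\,g_0^TP_Kg_0$. Define

$$\Sigma_K=\mathbb E\sum_{t\ge0}g_tg_t^T,\qquad S_K=R+\bar B^TP_K\bar B,\qquad E_K=RK-\bar B^TP_KA_K .$$

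We have $\Sigma_K\succ0$ by Lemma A.1. The statement at issue is the following.

**Claim** ([1, Theorem 4.1]). *If $\tilde K^*$ minimizes $J$ over $\tilde{\mathcal K}$ and $K^*=\phi(\tilde K^*)$, then for all $\tilde K\in\tilde{\mathcal K}$,*

$$J(\tilde K)-J(\tilde K^*)\le\frac{\|\Sigma_{K^*}\|\,\|M_{PID}\|^2}{R\,\sigma_{\min}(\Sigma_K)^2}\,\|\nabla_{\tilde K}J(\tilde K)\|^2. \tag{2}$$

Here $M_{PID}$ is a $3\times(n+1)$ matrix of derivatives of the PID gains with respect to $K$. However this matrix is chosen, (2) forces every stationary point to be globally optimal. This is the consequence we refute. Proofs are collected in the appendix.

## 3 Algorithms

We first record the gradient expressions, then recall the two algorithms of [1].

**PID gradient expressions.** Let $e=(0,\dots,0,1)^T\in\mathbb R^{n+1}$.

**Proposition 1.** *Let $K$ and $K'=K+\Delta$ be stabilizing.*

*(a) We have*

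$$J(K')-J(K)=S_K\,\Delta\Sigma_{K'}\Delta^T+2\Delta\Sigma_{K'}E_K^T, \tag{3}$$

*and hence $\nabla_KJ=2E_K\Sigma_K$.*

*(b) We have $E_Ke=\tfrac12S_K\,Ke\ne0$. In particular, $\nabla_KJ$ never vanishes.*

Let $G$ be the $3\times(n+1)$ matrix whose rows are the partial derivatives of $\phi$ at $\tilde K$. The chain rule gives

$$\nabla_{\tilde K}J=G\,(\nabla_KJ)^T. \tag{4}$$

The proof in [1] uses the reverse relation $(\nabla_KJ)^T=M_{PID}^T\nabla_{\tilde K}J$, which is its equation (97). By Proposition 1(b), that relation fails at every stationary point in the PID gains, including any global minimizer.

### 3.1 Model-based Policy Gradient

With exact model estimates and a common stepsize $\alpha$, Algorithm 1 of [1] is the iteration $\tilde K\leftarrow\tilde K-\alpha\nabla_{\tilde K}J(\tilde K)$.

### 3.2 Model-free Policy Gradient

Algorithm 2 of [1] tunes $(K_P,K_I)$ using inputs $u_t=-Kg_t+\eta_t$. Its analysis takes $\eta_t\sim\mathcal N(0,\sigma^2/(1+t)^2)$, independent of each other and of $x_0$. We write $J_\sigma$ for the resulting cost, so that $J_0=J$. Each iteration draws a fresh $g_0=(x_0,0)$, runs $N\geq1$ steps, and moves against the estimate

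$$\widehat\nabla=-\frac{\eta_0}{\sigma^2}\Big(\sum_{t<N}(Yy_t^2+Ru_t^2)\Big)\begin{bmatrix}y_0\\z_0\end{bmatrix}. \tag{5}$$

## 4 Convergence Analysis

We first disprove the Claim and state its correction. We then draw the consequences for the two algorithms.

**PID gradient dominance.** Take $Y=R=\tau=1$ and

$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0&1\end{bmatrix}. \tag{6}$$

Let $x_0\sim\mathcal N\big(0,\sum_{j=1}^3v_jv_j^T\big)$, where

$$v_1=(-1,1,0)^T,\qquad v_2=(-2,0,1)^T,\qquad v_3=(\tfrac14,0,0)^T.$$

The plant is in controllable canonical form, and its observability matrix has determinant 5. The $v_j$ form a basis, so $X_0\succ0$.

**Theorem 2.** *For this problem, $J$ attains a minimum $J^*$ over $\tilde{\mathcal K}$. It also has a local minimizer $\tilde K^\dagger\in\tilde{\mathcal K}$ with $J(\tilde K^\dagger)>J^*+2$. Hence (2) is false, and remains false with any other finite constant.*

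The argument behind the Claim does yield the following.

**Theorem 3.** *For any plant and all $\tilde K,\tilde K'\in\tilde{\mathcal K}$, with $K=\phi(\tilde K)$ and $K'=\phi(\tilde K')$,*

$$J(\tilde K)-J(\tilde K')\le\frac{\|\Sigma_{K'}\|}{4R\,\sigma_{\min}(\Sigma_K)^2}\,\|\nabla_KJ(K)\|^2. \tag{7}$$

*A matrix $M$ with $M^TG=I_{n+1}$ exists if and only if $(A,C)$ is observable and $n\le2$. In that case, for every such $M$,*

$$J(\tilde K)-J(\tilde K')\le\frac{\|\Sigma_{K'}\|\,\|M\|^2}{4R\,\sigma_{\min}(\Sigma_K)^2}\,\|\nabla_{\tilde K}J(\tilde K)\|^2, \tag{8}$$

*and $J$ has no stationary point, and hence no minimizer, in $\tilde{\mathcal K}$.*

Thus, whenever (4) can be inverted, the minimizer named in the Claim does not exist. This is why (8) is stated for an arbitrary comparison gain.

### 4.1 Model-based policy gradient for PID

Theorem 4.2 of [1] asserts that Algorithm 1 shrinks the optimality gap geometrically. Started at the gain $\tilde K^\dagger$ of Theorem 2, the algorithm does not move, and the gap stays above 2. That theorem is therefore false as well.

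### 4.2 Model-free policy gradient for PI

In Theorem 2, the two minimizers lie on opposite sides of the plane $K_D=-1$, where $\phi$ is singular. The next example shows that neither a singularity nor a disconnected domain is needed.

**Theorem 4.** *There are a stabilizable and observable plant of order four, weights $Y,R>0$, a covariance $X_0\succ0$, and $\sigma_0>0$ with the following properties. The stabilizing PI gains form a bounded convex set. For every $\sigma\in[0,\sigma_0]$, the cost $J_\sigma$ attains its minimum on this set and has a local minimizer whose value exceeds that minimum by more than $1/2$.*

Theorem 4.4 of [1], which that paper applies to PI gains, bounds the gap at a stationary point by $2R\sigma^2\pi^2/3$. Theorem 4 contradicts it for small $\sigma$.

Finally, Theorem 4.7 of [1] promises an expected gap of at most $\epsilon+2R\sigma^2\pi^2$ for Algorithm 2. Its hypotheses include the bound $\|\widehat\nabla\|\le1$ (Assumption 4.6 there).

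**Proposition 5.** *Algorithm 2, as printed in [1], has the following properties.*

*(a) For any initial distribution, $\|\widehat\nabla\|\le1$ holds almost surely only if $\widehat\nabla=0$ almost surely.*

*(b) For the problem in Theorem 4, there are a stabilizing initial gain and $\delta>0$ such that every iterate has $J_\sigma\ge\min J+\delta$. This holds for all $\sigma>0$, all $N$, and all stepsizes, even if $\widehat\nabla$ is normalized.*

So the hypotheses of [1, Theorem 4.7] can hold only when the algorithm never moves. Normalizing the gradient, the remedy suggested in [1], does not produce the promised convergence.

## 5 Conclusion

Gradient dominance does not pass from state feedback to PID or PI policies. What survives is an inequality in the full state-feedback gradient, which transfers to the PID gains for observable plants of order at most two. We prove no replacement convergence rate. A global guarantee for higher-order plants will need further assumptions on the plant, or a global search step such as the one in [7].

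## A Appendix

We use one compactness fact repeatedly. A series of nonnegative polynomials is lower semicontinuous as a map into $[0,\infty]$. If its sublevel sets are bounded, it therefore attains a minimum on every closed set on which it is somewhere finite.

### A.1 Proofs for Section 2

**Lemma A.1.** *(a) If $K$ is stabilizing, then $\Sigma_K\succ0$. (b) If $Ke\ne0$, and $x_t\to0$ and $u_t\to0$ from every initial state $(x_0,0)$, then $K$ is stabilizing.*

*Proof.* The last coordinate of $A_K(x,0)$ is $Cx$, and $C\ne0$. So the vectors $(x,0)$ and $A_K(x,0)$, for $x\in\mathbb R^n$, span $\mathbb R^{n+1}$. Since $X_0\succ0$, a null vector of $\Sigma_K$ is orthogonal to all of them. This proves (a).

In (b), the relation $u_t=-Kg_t$ and $Ke\neq0$ force $z_t\to0$. Thus $A_K^t\to0$ on the same spanning set. ∎

### A.2 Proofs for Section 3

*Proof of Proposition 1.* For any $g$ and $u$, put $v=u+Kg$ and $g^+=\bar Ag+\bar Bu=A_Kg+\bar Bv$. Expanding in $v$ and using the equation for $P_K$ gives

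$$g^TQg+Ru^2+(g^+)^TP_Kg^+-g^TP_Kg=S_Kv^2-2vE_Kg. \tag{9}$$

(a) Sum (9) along the trajectory of $K'$, where $v=-\Delta g_t$, and take expectations. The left side telescopes to $J(K')-J(K)$, which gives (3). The gradient formula follows because $\Sigma_{K'}$ is continuous in $K'$.

(b) We have $\bar Ae=e$ and $Qe=0$. If $Ke=0$, then $A_Ke=e$, contradicting stability. Now take $g=e$ and $u=0$ in (9). The left side vanishes and $v=Ke\ne0$, so $2E_Ke=S_KKe$. Since $S_K\geq R>0$ and $\Sigma_K\succ0$, the gradient is nonzero. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 2.*

**Step 1: Coordinates.** For the plant (6), we can write $x_t=(\xi_t,\xi_{t+1},\xi_{t+2})$, with

$$y_t=\xi_t+\xi_{t+2},\qquad u_t=\xi_{t+3}+\xi_{t+2}-\xi_{t+1}.$$

The change of variables

$$(f,h,\ell)=\frac{(1,\;K_P-K_D,\;K_I)}{1+K_D}$$

is a diffeomorphism from $\{K_D\ne-1\}$ onto $\{f\ne0\}$. It turns the closed loop into

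$$\xi_{t+3}=-h\xi_t-(1-2f)\xi_{t+1}-(f+h)\xi_{t+2}-\ell z_t. \tag{10}$$

This recursion makes sense for every $(f,h,\ell)\in\mathbb R^3$. Let $\xi^{(j)}$ be its solution from $(v_j,0)$, and define

$$\Phi(f,h,\ell)=\mathbb E\sum_{t\ge3}\xi_t^2=\sum_{j=1}^3\sum_{t\ge3}\big(\xi^{(j)}_t\big)^2\in[0,\infty].$$

With $d_t=\xi_{t+2}(\xi_t-\xi_{t+1})$, we have

$$y_t^2+u_t^2=\xi_t^2+\xi_{t+1}^2+2\xi_{t+2}^2+\xi_{t+3}^2+2(d_t-d_{t+1}).$$

Summing over $t$ shows that $J=c_0+5\Phi$ on $\tilde{\mathcal K}$, where $c_0$ depends only on $X_0$.

**Step 2: Lower bounds.** By (10),

$$a:=\xi^{(1)}_3=h+2f-1,\qquad b:=\xi^{(2)}_3=h-f,\qquad c:=\xi^{(1)}_4=\ell-h-(f+h)a.$$

Thus $\Phi\ge a^2+b^2+c^2$. Solving for the parameters gives

$$f=\frac{1+a-b}3,\qquad h=\frac{1+a+2b}3,\qquad \ell=h+(f+h)a+c.$$

This has three consequences:

1. The sublevel sets of $\Phi$ are bounded.
2. If $f\le0$, then $b-a\ge1$, so $\Phi\ge\frac12$.
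3. If $\Phi\le\frac1{100}$, then $|a|,|b|,|c|\le\frac1{10}$. Hence $h\ge\frac7{30}$ and $|f+h|<1$, so $\ell\ge\frac7{30}-\frac2{10}>0$.

**Step 3: Points of finite cost.** Suppose $\Phi<\infty$. Since the $v_j$ form a basis, $\xi_t\to0$ from every $(x_0,0)$.

First, $f\ne0$. Indeed, for $f=0$ the periodic sequence $1,0,-1,0,\dots$ solves (10) with $y_t=z_t=0$.

If $\ell\ne0$, then $Ke=\ell\neq0$, and Lemma A.1(b) shows that the point belongs to $\tilde{\mathcal K}$.

If $\ell=0$, the roots $r_1,r_2,r_3$ of the real polynomial $s^3+(f+h)s^2+(1-2f)s+h$ lie in the open unit disc. Then $|h|<1$, and Vieta's formulas give

$$0<\prod_{i<j}(1-r_ir_j)=1-(1-2f)+(f+h)h-h^2=f(2+h).$$

So $\ell=0$ forces $f>0$.

**Step 4: The global minimizer.** At $(f,h,\ell)=(\frac13,\frac13,\frac13)$, put $m_t=z_t+\xi_t+\xi_{t+1}+2\xi_{t+2}$. Then

$$\xi_{t+3}=-m_t/3,\qquad m_{t+1}=m_t+2\xi_{t+3}=m_t/3.$$

The values of $m_0$ for $v_1,v_2,v_3$ are $0,0,\frac14$. Hence $\Phi=\frac1{16}\sum_{k\ge1}9^{-k}=\frac1{128}$ at this point.

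By compactness, $\Phi$ attains a minimum over $\mathbb R^3$, of value at most $\frac1{128}$. A minimizer has $\ell>0$ by Step 2, so it lies in $\tilde{\mathcal K}$ by Step 3. Therefore $J^*$ is attained, and $J^*\le c_0+\frac5{128}$.

**Step 5: The spurious minimizer.** The characteristic polynomial of the closed loop is

$$(s-1)\big(s^3+(f+h)s^2+(1-2f)s+h\big)+\ell(s^2+1).$$

At $(f,h,\ell)=(-0.5,\,4,\,4.64)$, it equals

$$(s^2+1.4s+0.8)(s^2+1.1s+0.8).$$

All four roots have modulus $\sqrt{0.8}$, so $\Phi$ is finite there. Hence $\Phi$ attains a finite minimum on the closed half-space $\{f\le0\}$.

By Step 3, a minimizer has $f<0$, hence $\ell\ne0$, and so belongs to $\tilde{\mathcal K}$. Being interior to the half-space, it is a local minimizer $\tilde K^\dagger$ of $J$. By Step 2,

$$J(\tilde K^\dagger)-J^*\ge5\Big(\frac12-\frac1{128}\Big)>2. \qquad ∎$$

*Proof of Theorem 3.* Completing the square in (3) gives

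$$J(K)-J(K')\le \frac{E_K\Sigma_{K'}E_K^T}{S_K}\le\frac{\|\Sigma_{K'}\|\,\|E_K\|^2}{R}.$$

Since $E_K=\frac12(\nabla_KJ)\Sigma_K^{-1}$, this proves (7).

Differentiating (1) shows that the rows of $G$ are

$$F_D[C\;\;0],\qquad F_D[0\;\;1],\qquad \frac{F_D}\tau\big([C(A-I)\;\;0]-(CB)K\big).$$

Modulo the first two rows, the third equals $(F_D^2/\tau)[CA\;\;0]$. So $G$ has a left inverse exactly when $C$ and $CA$ span $\mathbb R^{1\times n}$. This is equivalent to $(A,C)$ being observable with $n\le2$.

In that case, (4) gives $(\nabla_KJ)^T=M^T\nabla_{\tilde K}J$. Substituting into (7) proves (8), and Proposition 1(b) shows that $\nabla_{\tilde K}J\ne0$. ∎

#### A.3.1 Proofs in Subsection 4.2

We use the Schur–Cohn–Jury criterion [9] for cubics. A real polynomial $s^3+a_2s^2+a_1s+a_0$ has all its roots in the open unit disc if and only if

$$|a_0+a_2|<1+a_1\quad\text{and}\quad|a_1-a_0a_2|<1-a_0^2.$$

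*Proof of Theorem 4.*

**Step 1: The stabilizing set.** For $0<\lambda<1$, take the plant with state $x_t=(y_t,y_{t+1},w_t,w_{t+1})$ and dynamics

$$y_{t+2}=-2y_{t+1}+u_t+w_t,\qquad w_{t+2}=-\lambda w_{t+1}-\lambda^2w_t.$$

It is observable, since the first equation recovers $w$ from $y$ and $u$. Use the affine coordinates $q=K_I-K_P$ and $r=3+K_I-2K_P$. The characteristic polynomial of $A_K$ is $(s^2+\lambda s+\lambda^2)\chi(s)$, where

$$\chi(s)=(s-1)(s^2+2s+K_P)+K_I=s^3+s^2+(1+q-r)s+q.$$

By the criterion above, the stabilizing set is

$$\mathcal S=\{(q,r):q^2<r<1\},$$

which is nonempty, bounded, and convex.

For any $Y,R>0$ and $X_0\succ0$, we claim that $J=\infty$ outside $\mathcal S$. Finite cost implies $y_t,u_t\to0$, and hence $x_t\to0$, from every $(x_0,0)$. If $K_I\ne0$, Lemma A.1(b) then gives stability. If $K_I=0$, take $w\equiv0$. The roots of $s^2+2s+K_P$ sum to $-2$, so some solution $y_t$ does not decay, a contradiction.

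Independent centered noise can only increase second moments, so $J_\sigma\ge J$ for all gains. Thus each $J_\sigma$ is a series of nonnegative polynomials in $(q,r)$ with bounded sublevel sets.

**Step 2: Concentrating the cost at one frequency.** Let $\Psi(q,r)=\sum_ty_t^2$ for the noiseless trajectory from $\bar x=(0,0,0,\gamma)^T$. Its output has transform

$$\sum_{t\ge0}y_ts^{-t}=\frac{\gamma s(s-1)}{(s^2+\lambda s+\lambda^2)\chi(s)}.$$

On $\mathcal S$, Parseval's identity gives

$$\Psi=\int\frac{d\nu_\lambda}{|\chi|^2},\qquad d\nu_\lambda=\frac{\gamma^2|s-1|^2}{|s^2+\lambda s+\lambda^2|^2}\,\frac{d\theta}{2\pi},\qquad s=e^{i\theta}.$$

Choose $\gamma=\gamma(\lambda)>0$ so that $\nu_\lambda$ is a probability measure, and put $\omega=e^{2\pi i/3}$. The function $|s-1|^2/|s^2+s+1|^2$ is not integrable on the circle, so Fatou's lemma gives $\gamma\to0$ as $\lambda\uparrow1$. The density therefore tends to zero uniformly away from $\omega$ and $\bar\omega$, and $\nu_\lambda$ concentrates at these two points.

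Since $\chi(\omega)=-\omega(r+q\omega)$, the value of $|\chi|^2$ at both points is

$$H(q,r)=q^2-qr+r^2.$$

Hence $\Psi\to1/H$ pointwise on $\mathcal S$. Moreover, $\int|\chi|^2d\nu_\lambda\to H$ uniformly on $\mathcal S$, because $|\chi|^2$ is a cosine polynomial of degree at most three with bounded coefficients. By Cauchy–Schwarz, for $\lambda$ close to 1,

$$\Psi\ge\Big(\int|\chi|^2d\nu_\lambda\Big)^{-1}\ge\frac1{H+0.01}\quad\text{on all of }\mathcal S.$$

On $\mathcal S$, we have $H\le1$ when $q\ge\frac12$, and $H\le\frac34$ when $q=\frac12$. The points $p_\pm=(\pm0.9,\,0.9)$ lie in $\mathcal S$, with $H(p_+)=0.81$ and $H(p_-)=2.43$. We can therefore fix $\lambda$ such that

$$\Psi\ge0.99\ \text{ on }\mathcal S\cap\{q\ge\tfrac12\},\qquad \Psi\ge1.3\ \text{ on }\mathcal S\cap\{q=\tfrac12\}, \tag{11}$$

$$\Psi(p_+)<1.25,\qquad \Psi(p_-)<0.42. \tag{12}$$

**Step 3: The two minimizers.** Take $Y=1$, $R=\varepsilon$, and $X_0=\bar x\bar x^T+\varepsilon I$. Then $J_\sigma\ge J\ge\Psi$, so (11) holds for $J_\sigma$.

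Summing (9) with $v=\eta_t$ and taking expectations gives, on $\mathcal S$,

$$J_\sigma=J+\frac{\pi^2\sigma^2}{6}S_K.$$

Consequently $J_\sigma(p_\pm)\to\Psi(p_\pm)$ as $\varepsilon,\sigma\to0$. Fix $\varepsilon,\sigma_0>0$ so that (12) also holds for $J_\sigma$ whenever $0\le\sigma\le\sigma_0$.

By compactness, $J_\sigma$ attains its global minimum in $\mathcal S$, with value below $0.42$. It also attains a minimum on $\{q\ge\frac12\}$, with value below $1.25$. The latter minimizer lies in $\mathcal S$, and by (11) it is off the line $q=\frac12$. It is therefore a local minimizer, and its value is at least $0.99>0.42+\frac12$. ∎

*Proof of Proposition 5.* (a) By (5),

$$\|\widehat\nabla\|\ge Y|y_0|^3|\eta_0|/\sigma^2.$$

Since $\eta_0$ is Gaussian and independent of $y_0$, this exceeds 1 with positive probability unless $y_0=0$ almost surely. In that case $\widehat\nabla=0$, because $z_0=0$.

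(b) Since $z_0=0$, the second coordinate of (5) vanishes. The algorithm therefore never changes $K_I$, with or without normalization.

In the problem of Theorem 4, the minimizers of $J$ form a compact subset of the open set $\mathcal S$. Choose a stabilizing initial gain whose $K_I$ exceeds that of every minimizer. On the line with this value of $K_I$, the cost $J$ attains a minimum, equal to $\min J+\delta$ for some $\delta>0$. All iterates lie on this line, and $J_\sigma\ge J$. ∎
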